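# A Short Proof of the Lower Bound on Exploration in the Multi-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Mannor and Tsitsiklis (2004) proved that a policy which finds an ε-optimal arm among $n$, with probability at least $1-\delta$, needs $\Omega\big((n/\varepsilon^2)\log(1/\delta)\big)$ trials in expectation on some instance. We prove this theorem using only the formula for the probability of a history and the inequality $\log x\le x-1$. Starting from fair coins, we move the bias of one coin both up and down by ε. The product of the two likelihood ratios depends only on how often that coin was tried. As a result, no concentration inequality, Wald identity, or property of the Kullback-Leibler divergence is needed. The proof covers adaptive, randomized policies with unbounded stopping times. It also yields the instance-dependent, Bayesian, and pathwise lower bounds of the same paper.

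## 1. Introduction

In the exploration version of the multi-armed bandit problem, a decision maker samples $n$ arms with unknown reward distributions and then commits to one of them. With probability at least $1-\delta$, the mean reward of the chosen arm must be within ε of the best. Even-Dar et al. (2002) achieved this with $O\big((n/\varepsilon^2)\log(1/\delta)\big)$ trials. The main theorem of Mannor and Tsitsiklis (2004, Theorem 1) says that no policy does better, even in expectation.

The usual proofs raise the mean of one arm until it is the only acceptable answer, and then study the resulting likelihood ratio. The logarithm of this ratio is a multiple of the number of trials of the arm, plus a fluctuation term that depends on the rewards. The fluctuation is the main difficulty, since the policy sees it and may use it to decide what to sample and when to stop. Mannor and Tsitsiklis truncate the number of trials, control the fluctuation by Kolmogorov's maximal inequality, and estimate the ratio on the intersection of three events.

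The simplest earlier proof that we know of is that of Kaufmann et al. (2016), in the streamlined form given to their main lemma by Garivier et al. (2019). It shows that the fluctuation has mean zero, by Wald's identity or by the chain rule for the Kullback-Leibler divergence at a stopping time. It then applies the data-processing inequality and estimates a binary divergence. This is still the standard route. Degenne and Serré (2026) derive it from a more general Wald inequality, and Balsubramani (2026) accounts for the loss in each of its steps.

In this paper we cancel the fluctuation. Along with the alternative in which the arm is better, we use the mirror alternative in which it is worse. The two fluctuation terms are opposite on every history, so the two log-likelihood ratios add up to a multiple of the number of trials. All we need to know about the mirror alternative is that its probabilities are at most 1. The theorem then follows from one inequality that holds history by history.

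The ingredients have precedents. Changing one arm at a time goes back to Lai and Robbins (1985), and Eq. (3) of Mannor and Tsitsiklis (2004) pairs the factors $1+2\varepsilon$ and $1-2\varepsilon$ within a single likelihood ratio. Hoeffding (1953, 1960) bounds the expected length of a sequential test at one parameter value by comparing it with two others. Feige et al. (1994) compare likelihoods history by history to bound the cost of a noisy OR, with a resulting dependence of order $1/\varepsilon$ rather than $1/\varepsilon^2$. The cancellation itself is an instance of the classical fact that the geometric mean of two product likelihoods is a third likelihood times a power of the coefficient of Bhattacharyya (1943). The closest statement we know for bandits is in Balsubramani (2026, Sections 5 and 7), who relates the Bhattacharyya divergence at a fixed horizon to the expected numbers of trials under the intermediate instance. Our contribution is the observation that this cancellation, together with $\log x\le x-1$, is a complete proof of the lower bound. We are not aware of an earlier proof of this form.

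### Paper Outline

Section 2 describes the model. Section 3 proves the main theorem and compares the proof with the standard one. The later sections are not needed for it: they apply the same argument to arbitrary biases (Section 4), to a prior on the biases (Section 5), and to biases known up to a permutation (Section 6). Section 7 concludes.

## 2. Problem Definition

We use the model of Mannor and Tsitsiklis (2004). The arms are $n\ge2$ coins with unknown biases $p=(p_1,\dots,p_n)\in[0,1]^n$. A trial of coin $\ell$ gives heads with probability $p_\ell$, and all outcomes are independent. At each step a *policy* either tries a coin, or stops and selects one. Its decisions may depend on all earlier observations and on independent internal randomness. It must stop with probability 1 for every $p$.

We write $I$ for the selected coin, $T_\ell$ for the number of trials of coin $\ell$, $K_\ell$ for the number of heads among them, and $T=\sum_\ell T_\ell$. Probability and expectation under $p$ are denoted by $\mathbf P_p$ and $\mathbf E_p$. Logarithms are natural. A policy is *(ε,δ)-correct* if

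$$\mathbf P_p\Big(p_I>\max_\ell p_\ell-\varepsilon\Big)\ge1-\delta\qquad\text{for all }p\in[0,1]^n .$$

A *history* $w$ is the finite list of coins tried and outcomes seen, followed by the final selection. There are countably many histories, and each determines $I$ and all the $T_i$ and $K_i$. The probability of $w$ is

$$\mathbf P_p(w)=\pi(w)\prod_{i=1}^n p_i^{K_i}(1-p_i)^{T_i-K_i},\tag{1}$$

with $0^0=1$. Here the product is the probability that the coins produce the outcomes listed in $w$. The factor $\pi(w)$ is the probability that the policy, when shown those outcomes, makes the decisions listed in $w$. It does not depend on $p$.

## 3. A Lower Bound on the Sample Complexity

Let $u=(1/2,\dots,1/2)$. Equation (3) below gives Theorem 1 of Mannor and Tsitsiklis (2004), with $c_1=1/20$ and $c_2=1$ in their notation. It covers their whole range, which is $n\ge2$, $\varepsilon<1/8$, and $\delta<e^{-4}/4$.

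**Theorem 1** *Let $n\ge2$, $\varepsilon\in(0,1/2)$, $\delta\in(0,1)$, and $\lambda=-\log(1-4\varepsilon^2)$. Every (ε,δ)-correct policy satisfies*

$$\lambda\,\mathbf E_u[T]\ \ge\ (n-1)\log\frac1\delta-2.\tag{2}$$

*In particular, if $\varepsilon\le1/8$ and $\delta\le e^{-4}$, then*

$$\mathbf E_u[T]\ \ge\ \frac{n}{20\,\varepsilon^2}\log\frac1\delta.\tag{3}$$

**Proof** Let $\mathbf P_\ell^\pm$ denote probability when coin $\ell$ has bias $1/2\pm\varepsilon$ and the other coins are fair. By Eq. (1), $\mathbf P_\ell^\pm(w)=L_\ell^\pm(w)\,\mathbf P_u(w)$, where

$$L_\ell^\pm=(1\pm2\varepsilon)^{K_\ell}(1\mp2\varepsilon)^{T_\ell-K_\ell}.$$

Under $\mathbf P_\ell^+$, the only correct selection is $\ell$. Summing over the histories with $I\ne\ell$ therefore gives

$$\mathbf E_u\big[L_\ell^+1_{\{I\ne\ell\}}\big]=\mathbf P_\ell^+(I\ne\ell)\le\delta,\qquad \mathbf E_u\big[L_\ell^-1_{\{I\ne\ell\}}\big]=\mathbf P_\ell^-(I\ne\ell)\le1.\tag{4}$$

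On every history we have $L_\ell^+L_\ell^-=(1-4\varepsilon^2)^{T_\ell}$. Since $\log x\le x-1$, it follows that

$$\log\frac1\delta-\lambda T_\ell=\log\frac{L_\ell^+}{\delta}+\log L_\ell^-\ \le\ \frac{L_\ell^+}{\delta}+L_\ell^--2.\tag{5}$$

Add this over the $n-1$ coins $\ell\ne I$, which together are tried at most $T$ times:

$$(n-1)\log\frac1\delta-\lambda T\ \le\ \sum_{\ell=1}^n\Big(\frac{L_\ell^+}{\delta}+L_\ell^-\Big)1_{\{I\ne\ell\}}-2(n-1).\tag{6}$$

By Eq. (4), the right-hand side has expectation at most $2n-2(n-1)=2$. This proves Eq. (2).

If $\varepsilon\le1/8$, then $\lambda\le4\varepsilon^2/(1-4\varepsilon^2)\le5\varepsilon^2$. If $\delta\le e^{-4}$, the right-hand side of Eq. (2) is at least $(n-\frac32)\log(1/\delta)\ge\frac n4\log(1/\delta)$. Equation (3) follows. □

**Remarks:**

(a) For comparison, here is the standard proof on the same instance. Let KL be the divergence between laws of the history, and let kl be the divergence between Bernoulli laws. One shows that

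$$\frac\lambda2\,\mathbf E_u[T_\ell]=\mathrm{KL}(\mathbf P_u,\mathbf P_\ell^+)\ge\mathrm{kl}\big(\mathbf P_u(I\ne\ell),\mathbf P_\ell^+(I\ne\ell)\big)\ge\mathbf P_u(I\ne\ell)\log\frac1\delta-\log2,$$

and sums over $\ell$. Beyond Eq. (1), the three steps call on Wald's identity (or the stopped chain rule), the data-processing inequality, and a bound on the binary entropy. The first of these requires conditioning at each step and, because $T$ is unbounded, a passage to the limit. Equation (5) replaces all three steps and makes no reference to the order of the trials. The price is a factor of 2 in the leading constant.

(b) The cancellation described in the introduction is visible in the formula

$$\log L_\ell^\pm=-\frac\lambda2T_\ell\pm\Big(K_\ell-\frac{T_\ell}2\Big)\log\frac{1+2\varepsilon}{1-2\varepsilon}.$$

The proof never bounds $K_\ell-T_\ell/2$ and never computes its mean.

(c) Only two properties of the policy were needed to take expectations in Eq. (6). It must stop with probability 1 under $u$, and it must satisfy

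$$\frac1n\sum_{\ell=1}^n\mathbf P_\ell^+(I\ne\ell)\le\delta.\tag{7}$$

Equations (2) and (3) thus hold for every policy with these two properties. We use this in Sections 5 and 6.

## 4. A Lower Bound for General Biases

Mannor and Tsitsiklis (2004, Theorem 5) refine their bound so that it depends on the true biases. Our argument extends to this case once the mirror coin is chosen so that a head and a tail contribute equally to the product of the likelihood ratios. A related bound in terms of divergences appears in Kaufmann et al. (2016, Section 2.1).

**Theorem 2** *Let $p\in[0,1]^n$, $p_*=\max_\ell p_\ell$, $\varepsilon>0$, and $\delta\in(0,1/8)$. Suppose that $q=p_*+\varepsilon<1$, and let $G=\{\ell:p_\ell>p_*-\varepsilon\}$. Every (ε,δ)-correct policy satisfies*

$$\mathbf E_p[T]\ \ge\ \frac{q(1-q)}8\left\{\frac{|G|-1}{\varepsilon^2}+\sum_{\ell\notin G}\frac1{(p_*-p_\ell)^2}\right\}\log\frac1{8\delta}.$$

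**Proof** Fix a coin $\ell$ with $\mathbf P_p(I\ne\ell)\ge1/2$. Define $\rho\in(0,1)$ and $r$ by

$$\frac1\rho=\frac{p_\ell^2}q+\frac{(1-p_\ell)^2}{1-q}=1+\frac{(q-p_\ell)^2}{q(1-q)},\qquad r=\frac{\rho\,p_\ell^2}{q}.$$

Then $r\in[0,1]$, and

$$qr=\rho\,p_\ell^2,\qquad(1-q)(1-r)=\rho\,(1-p_\ell)^2.\tag{8}$$

Let $\mathbf P^+$ and $\mathbf P^-$ be obtained from $\mathbf P_p$ by changing the bias of coin $\ell$ to $q$ and to $r$, respectively. For histories with $\mathbf P_p(w)>0$, put $L^\pm(w)=\mathbf P^\pm(w)/\mathbf P_p(w)$. By Eqs. (1) and (8), each trial of coin $\ell$ contributes a factor $\rho$ to $L^+L^-$, so $L^+L^-=\rho^{T_\ell}$. (If $p_\ell=0$, coin $\ell$ shows only tails in these histories.) As in Eq. (5),

$$\log\frac1\delta+2-T_\ell\log\frac1\rho\ \le\ \frac{L^+}\delta+L^-.$$

Multiply by $1_{\{I\ne\ell\}}$ and take expectations under $p$. Since $\ell$ is the only correct selection under $\mathbf P^+$, the right-hand side contributes at most $\mathbf P^+(I\ne\ell)/\delta+1\le2$. Using $\mathbf P_p(I\ne\ell)\ge1/2$ and $e^2<8$, we get

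$$\mathbf E_p[T_\ell]\log\frac1\rho\ \ge\ \frac12\Big(\log\frac1\delta+2\Big)-2\ \ge\ \frac12\log\frac1{8\delta}.$$

Since $\log(1/\rho)\le1/\rho-1$, this implies

$$\mathbf E_p[T_\ell]\ \ge\ \frac{q(1-q)}{2(q-p_\ell)^2}\log\frac1{8\delta}.\tag{9}$$

At most one coin is selected with probability greater than $1/2$, and by correctness such a coin belongs to $G$. Equation (9) holds for all the others. Finally, $q-p_\ell\le2\varepsilon$ for $\ell\in G$, and $q-p_\ell\le2(p_*-p_\ell)$ for $\ell\notin G$. Summing over the coins completes the proof. □

**Remark 3** Theorem 5 of Mannor and Tsitsiklis (2004) assumes $p\in[0,1/2]^n$, $\varepsilon<1/2$, and $\delta<e^{-8}/8$, and fixes some $\underline p\in(0,1/2)$. Its bound has the same form as ours, with a constant $c_1$ depending only on $\underline p$, but it counts only the coins in

$$S=\Big\{\ell:\ p_\ell>\underline p,\ \ p_\ell\ge q\big/\big(1+\sqrt{1/2}\big)\Big\}.$$

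That is, $|G|-1$ is replaced by $\max\{|G\cap S|-1,0\}$, and the sum runs over $S\setminus G$. If $S$ is empty, that bound is zero. Otherwise $\underline p<q\le(1+\sqrt{1/2})/2<6/7$, so $q(1-q)\ge\underline p/7$. Theorem 2 therefore implies their result with $c_1=\underline p/56$. The original proof gives a constant of order $\underline p^2$.

## 5. The Bayesian Setting

Suppose now that $p$ is drawn from a prior, and let $\mathbf P$ and $\mathbf E$ include the average over $p$. A policy is (ε,δ)-correct for the prior if $\mathbf P(p_I>\max_\ell p_\ell-\varepsilon)\ge1-\delta$. The next result gives Theorem 9 of Mannor and Tsitsiklis (2004), from whose proof we take the prior weights.

**Theorem 4** *For every $n\ge2$ and $\varepsilon\in(0,1/8]$ there is a prior such that, for every $\delta\in(0,e^{-4}/2]$, every policy that is (ε,δ)-correct for this prior satisfies*

$$\mathbf E[T]\ \ge\ \frac n{40\,\varepsilon^2}\log\frac1{2\delta}.$$

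**Proof** Give weight $1/2$ to $u$, and weight $1/(2n)$ to each vector obtained by raising one coordinate of $u$ by ε. Correctness for this prior implies Eq. (7) with $2\delta$ in place of δ. Now apply Eq. (3) with $2\delta$, and use $\mathbf E[T]\ge\mathbf E_u[T]/2$. □

## 6. Permutations

When the biases are known up to their order, Mannor and Tsitsiklis (2004, Theorem 14) show that the lower bound still holds for the maximum number of trials. They prove this by a reduction to their instance-dependent bound. It also follows directly from Eq. (7).

**Theorem 5** *Let $n\ge2$, $\varepsilon\in(0,1/8]$, and $\delta\in(0,e^{-4}]$, and let $t$ be an integer. Suppose that, whenever $p$ is a permutation of $(1/2+\varepsilon,1/2,\dots,1/2)$, a policy stops within $t$ trials almost surely and selects the best coin with probability at least $1-\delta$. Then*

$$t\ \ge\ \frac n{20\,\varepsilon^2}\log\frac1\delta.$$

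**Proof** The permutations give exactly the laws $\mathbf P_1^+,\dots,\mathbf P_n^+$, so Eq. (7) holds. The factorization (1) also applies to the probability that a run begins with a given list of $t+1$ trials and outcomes. Under $\mathbf P_1^+$ this probability is zero, while the factor due to the coins is positive. The factor due to the policy must therefore vanish. Hence $T\le t$ almost surely under $u$ as well, and Eq. (3) gives the claim. □

## 7. Concluding Remarks

We have derived the $\Omega\big((n/\varepsilon^2)\log(1/\delta)\big)$ lower bound from the identity $L_\ell^+L_\ell^-=(1-4\varepsilon^2)^{T_\ell}$ and the inequality $\log x\le x-1$. Adaptive sampling, randomization, and the stopping rule enter only through the factor $\pi(w)$ in Eq. (1), which cancels. The divergence method remains preferable when the sharp leading constant matters. It also applies to more general rewards: to compare reward densities $f$ and $g$, our argument needs a mirror density proportional to $f^2/g$, which exists only if $\int f^2/g$ is finite. Neither limitation affects the theorem of Mannor and Tsitsiklis.
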